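\documentclass{article}

\usepackage{times}
\usepackage{amssymb,amsmath}
\usepackage{a4wide}
\usepackage[round]{natbib}

\newcommand{\la}{\leftarrow}
\newcommand{\alphabet}{\mathcal{A}}
\newcommand{\naf}{{\sim}}
\newcommand{\AS}{\mathit{AS}}
\newcommand{\SE}{\mathit{SE}}
\newcommand{\Unf}{\mathit{Unf}}
\newcommand{\tr}{\mathit{tr}}
\newcommand{\Forget}{\mathit{Forget}}
\newcommand{\Ch}{\mathit{Ch}}
\newcommand{\Xor}{\mathit{Xor}}
\newcommand{\Or}{\mathit{Or}}
\newcommand{\cls}[1]{\mathcal{C}_{#1}}
\newcommand{\cd}[1]{\textup{\textbf{#1}}}
\newcommand{\cdd}[1]{\textup{\textbf{#1}$^{\downarrow}$}}
\newcommand{\s}{{\ast}}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newenvironment{proof}{\par\noindent{\bf Proof:} }{\hfill$\Box$\par\medskip}

\title{The Eight Maximal Languages of Logic Programs that Admit\\
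Strongly Persistent Forgetting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines the languages of propositional answer set programs in
which atoms can always be forgotten.
Forgetting is required to be strongly persistent: the result must be able to
replace the program in every context that does not mention the forgotten atoms.
A language is an arbitrary set of program templates, in which the positions
open to forgotten atoms are marked.
Its programs are obtained by union and by substitution, which may identify
atoms.
We prove that a language admits forgetting if and only if it is contained in
one of eight explicitly given classes.
Each of these is maximal and is closed under forgetting.
It follows from the proof that if any four atoms can always be forgotten then
any number can, and we show that four is optimal.
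When the templates are single rules, the classification reduces to four
syntactic tests.
Finally, for disjunctive templates with every position marked, the SE
forgetting of Delgrande and Wang is always strongly persistent exactly when the
templates are Horn up to strong equivalence.
\end{abstract}

\section{Introduction}

\emph{Forgetting} removes atoms from a knowledge base while retaining what the
knowledge base says about the remaining atoms \citep{Boole1854,LinReiter94}.
In classical propositional logic it can always be carried out, and its result
can stand in for the original in any larger theory that does not use the
forgotten atoms.
This second property is what makes forgetting useful for hiding auxiliary
symbols and for reusing parts of a knowledge base.

In answer set programming (ASP) the same property has been hard to obtain.
The approach of \citet{EiterWang08} is based on answer sets, which do not
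determine how a program behaves when rules are added to it.
\citet{WangZZZ14} work instead in the logic of here-and-there.
\citet{DelgrandeWang14,DelgrandeWang15} define \emph{SE forgetting} for
disjunctive programs, which keeps the SE consequences that do not mention the
forgotten atoms.
They motivate it by the replacement of a subprogram within a larger program,
and they close by proposing to study other classes of programs.
\citet{KnorrAlferes14} formalised the replacement property as
\emph{strong persistence}.
\citet{GKL16b} then showed that no operator has this property in general, even
on normal programs, and they gave a model-theoretic criterion, $\Omega$, that
tells whether a given set of atoms can be forgotten from a given program.
Responses to this limit include weakening the requirement \citep{GKLW17} and
enriching the logic \citep{AguadoEtAl19}.

Criterion $\Omega$ concerns one program at a time.
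It does not say which constructs a programmer may combine freely and still be
sure that auxiliary atoms can be eliminated afterwards.
For this question only particular answers are known.
Forgetting is always possible in Horn programs \citep{GKL16a,GKL16b}, and there
are sufficient syntactic conditions for forgetting a single atom
\citep{KnorrAlferes14,BertholdEtAl19}.
To our knowledge, no maximal language in which forgetting is always possible
has been identified.

In this paper we find all of them.
A language is given by any set of propositional templates, which may be
instantiated, with repetition of atoms allowed, and joined by union.
A template can be a single rule or a whole module, and it specifies the
positions that a forgotten atom may occupy.
We show that there are exactly eight maximal languages that admit strongly
persistent forgetting, and that every language that admits it lies in one of
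them (Theorems~\ref{thm:main} and~\ref{thm:maximal}).
One of the eight extends the Horn programs.
The other seven contain choice rules, and so contain programs with
exponentially many answer sets.
Every language outside these classes fails on a set of at most four atoms, and
this bound is exact.
For languages of single rules we obtain a complete syntactic criterion
(Theorem~\ref{thm:rules}).
Last, we return to SE forgetting and determine the fully marked disjunctive
languages on which it has the replacement property (Theorem~\ref{thm:se}).

The form of the main theorem follows that of \citet{Schaefer78} for
satisfiability, and the use of closure conditions comes from constraint
satisfaction \citep{JeavonsEtAl97}.
In ASP, \citet{Truszczynski11} classified the complexity of reasoning by the
form of the rules allowed.
These results do not apply here, since strongly persistent forgetting is not
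existential quantification: it selects, among the ways of interpreting the
forgotten atoms, one that is best in all contexts at once.

\section{Answer Set Programming}

We recall what is needed below.
A \emph{program} over a finite alphabet $\alphabet$ is a finite set of rules
\[
A \la B, \naf C, \naf\naf D,
\]
where $A,B,C,D \subseteq \alphabet$ may be empty, the head $A$ is read as a
disjunction, and $\naf$ is default negation.
A rule is \emph{disjunctive} if $D=\emptyset$, \emph{Horn} if also
$C=\emptyset$ and $|A|\le 1$, and a \emph{constraint} if $A=\emptyset$.
The \emph{choice rule} $\{a\} \la \mathit{Body}$ stands for
$a \la \mathit{Body}, \naf\naf a$.
The \emph{reduct} $P^Y$ consists of the rules $A \la B$ obtained from those
rules of $P$ with $C\cap Y=\emptyset$ and $D\subseteq Y$.
A set $Y\subseteq\alphabet$ is a \emph{model} of $P$ if it satisfies $P^Y$
classically, and an \emph{answer set} if in addition no proper subset of $Y$
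does.
The set of answer sets is $\AS(P)$.

\subsection{SE Models}

A pair $(X,Y)$ with $X\subseteq Y$ is an \emph{SE model} of $P$ if $X$ and $Y$
both satisfy $P^Y$.
The set of SE models is $\SE(P)$.
Two programs have the same answer sets in every context, that is, they are
\emph{strongly equivalent}, iff they have the same SE models
\citep{LPV01,Turner03}.

It is convenient to describe SE models by unfounded sets
\citep{LeoneEtAl97,GebserEtAl08}.
For a model $Y$ of $P$, let
\[
\Unf_P(Y) = \{ U\subseteq Y \mid (Y\setminus U,\,Y)\in\SE(P) \}.
\]
Its members are said to be \emph{unfounded in $Y$}.
We drop the subscript when $P$ is clear, and writing $U\in\Unf(Y)$ always
implies that $Y$ is a model.
The empty set is unfounded in every model, and $Y$ is an answer set iff
$\Unf(Y)=\{\emptyset\}$.
We use two standard facts.
\begin{description}
\item[(F1)]
The models of $P\cup R$ are the common models of $P$ and $R$, and
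$\Unf_{P\cup R}(Y)=\Unf_P(Y)\cap\Unf_R(Y)$.
\item[(F2)]
The models of a program, and for each model $Y$ the family $\Unf(Y)$ of subsets
of $Y$, can be prescribed arbitrarily, subject to $\emptyset\in\Unf(Y)$
\citep{CabalarFerraris07}.
\end{description}

Given an order on the atoms, we write an SE model $(X,Y)$ as a string.
An atom has value $1$ if it is in $X$, value $\s$ if it is in $Y\setminus X$,
and value $0$ otherwise.
Models are the strings without $\s$, and replacing every $\s$ by $1$ in an SE
model gives a model.
We often identify a program with its set of strings.
For example, $\{a\}\la$ is $\{0,1\}$.

\subsection{Strong Persistence}

\begin{definition}[\citealp{KnorrAlferes14}]
Let $P$ be a program and $V$ a set of atoms.
A program $Q$ that does not mention $V$ is a \emph{result of forgetting $V$ in
$P$} if
\[
\AS(Q\cup R) = \{ Y\setminus V \mid Y\in\AS(P\cup R) \}
\]
for every program $R$ that does not mention $V$.
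If there is such a $Q$, then $V$ \emph{can be forgotten} in $P$.
\end{definition}

Atoms outside $V$ are called \emph{visible}.
For $I\subseteq\alphabet\setminus V$, a \emph{completion} of $I$ is a model $Y$
of $P$ with $Y\setminus V=I$.
It is \emph{founded} if no nonempty subset of $V$ is unfounded in it.
Its \emph{trace} is
\[
\tr(Y)=\{U\setminus V \mid U\in\Unf_P(Y)\}.
\]
The next lemma restates criterion $\Omega$ and the accompanying description of
the result.
We include a proof because the notation differs from the original.

\begin{lemma}[\citealp{GKL16b}]
\label{lem:omega}
A program $Q$ over $\alphabet\setminus V$ is a result of forgetting $V$ in $P$
iff for every $I\subseteq\alphabet\setminus V$:
\begin{enumerate}
\item $I$ is a model of $Q$ iff $I$ has a founded completion; and
\item in that case $\Unf_Q(I)$ is the least, under inclusion, of the traces of
the founded completions of $I$.
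\end{enumerate}
Hence $V$ can be forgotten in $P$ iff every $I$ with a founded completion has
one whose trace is least among these traces.
\end{lemma}

\begin{proof}
Adding unused atoms to $\alphabet$ does not affect 1 and 2, so we may take the
context $R$ to be over $\alphabet\setminus V$.
By (F1), a set $Y$ with $Y\setminus V=I$ is an answer set of $P\cup R$ iff $Y$
is a founded completion, $I$ is a model of $R$, and
$\tr(Y)\cap\Unf_R(I)=\{\emptyset\}$.
By (F2), $\Unf_R(I)$ can be any family $\mathcal F$ of subsets of $I$ that
contains $\emptyset$.
So $Q$ is a result iff the following are equivalent for all $I$ and
$\mathcal F$:
(a) $I$ is a model of $Q$ and $\Unf_Q(I)\cap\mathcal F=\{\emptyset\}$;
(b) $\tr(Y)\cap\mathcal F=\{\emptyset\}$ for some founded completion $Y$ of $I$.

Clearly 1 and 2 imply this equivalence.
Conversely, $\mathcal F=\{\emptyset\}$ gives 1.
Letting $\mathcal F$ consist of $\emptyset$ and the sets outside $\Unf_Q(I)$
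gives a founded completion with trace contained in $\Unf_Q(I)$.
Letting it consist of $\emptyset$ and the sets outside $\tr(Y)$ gives
$\Unf_Q(I)\subseteq\tr(Y)$ for each founded completion $Y$.
The last claim follows by (F2).
\end{proof}

\section{The Classification}

\subsection{Formal Preliminaries}

A \emph{marked program} is a pair $(P,V)$ of a program and a finite set of
atoms, called \emph{marked}.
We use it as a template whose marked atoms are the positions in which an atom
to be forgotten may be placed.

\begin{definition}
A \emph{language} is any set $\Gamma$ of marked programs.
A \emph{$\Gamma$-instance} is a marked program $(P,V)$ with
\[
P = P_1\theta_1\cup\dots\cup P_k\theta_k,
\]
where $(P_i,V_i)\in\Gamma$, and $\theta_i$ substitutes atoms for the atoms of
$P_i$ and sends only atoms of $V_i$ into $V$.
The language $\Gamma$ \emph{admits forgetting} if $V$ can be forgotten in $P$
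for every $\Gamma$-instance $(P,V)$.
\end{definition}

A language may be infinite, and substitutions need not be injective.
A marked position may be filled by a visible atom.
The result of forgetting is allowed to be any program.
A language is \emph{fully marked} if every atom of every template is marked.
Thus the Horn, normal and disjunctive programs form fully marked languages,
while partial marking expresses restrictions such as ``forgotten atoms do not
occur under negation''.

The classes that we need are defined by the following conditions on a marked
program $(P,V)$.
In each of them $Y$ and $Z$ range over the models of $P$ with
$Y\setminus V=Z\setminus V$, and $U$ ranges over $\Unf(Y)$.

\medskip\noindent
{\bf Closure Conditions}:
\begin{description}
\setlength{\itemsep}{0pt}
\item[Det] $Y\setminus Z\in\Unf(Y)$.
\item[Join] $Y\cup Z$ is a model.
\item[Meet] $Y\cap Z$ is a model.
\item[Up] If $Y\subseteq Z$ then $U\in\Unf(Z)$.
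\item[Down] If $U\subseteq Z\subseteq Y$ then $U\in\Unf(Z)$.
\item[Ind] If $U\subseteq Z$ then $U\in\Unf(Z)$.
\item[Res] $U\cap Z\in\Unf(Z)$.
\item[Dif] $U\setminus Z\in\Unf(Y)$.
\item[Del] $Y\setminus(U\setminus Z)$ is a model.
\item[Keep] If $Z\subseteq Y$ and $Y\setminus Z\subseteq U$ then
$\Unf(Z)\subseteq\Unf(Y)$.
\item[Pair] If $U_1\subseteq Y$ and $U_2\subseteq Z$ are in $\Unf(Y\cup Z)$,
then $(Y\cup Z)\setminus((U_1\setminus Z)\cup(U_2\setminus Y))$ is a model.
\end{description}
We write \cdd{Res}, \cdd{Dif} and \cdd{Del} for the restrictions of \cd{Res},
\cd{Dif} and \cd{Del} to the case $Z\subseteq Y$.

Informally, \cd{Det} says that the program makes no choices about marked atoms.
\cd{Up} says that making marked atoms true never supplies support to other
atoms, and \cd{Down} says the same of making them false.
\cd{Ind} says that support is independent of the completion.
\cd{Res}, \cd{Dif} and \cd{Del} are three ways of dealing with an unfounded set
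that does not fit inside $Z$.
The following implications are immediate:
\begin{equation}
\label{eq:imp}
\begin{gathered}
\cd{Res}\Rightarrow\cd{Ind},\qquad
\cd{Ind}\Rightarrow\cd{Up}\Rightarrow\cd{Keep},\qquad
\cd{Ind}\Rightarrow\cd{Down},\\
\cdd{Res}\Rightarrow\cd{Down},\qquad
\cd{Pair}\Rightarrow\cdd{Del}.
\end{gathered}
\end{equation}
A language satisfies a condition if each of its members does.

A \emph{gadget} is defined like a $\Gamma$-instance, except that substitutions
may also use the constants $\top$ and $\bot$, which have the fixed values $1$
and $0$.
We display a gadget as, for example, $T(u;w,z)$, with the visible atoms before
the semicolon and the marked atoms after it.
If there is no semicolon, all atoms are marked.

\begin{lemma}
\label{lem:inherit}
If $\Gamma$ satisfies one of the conditions above, then so does every gadget,
and in particular every $\Gamma$-instance.
\end{lemma}

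\begin{proof}
Let $(P,V)$ be a gadget, with $P=\bigcup_i P_i\theta_i$.
For a set of atoms $Y$, put $Y^i=\theta_i^{-1}(Y\cup\{\top\})$.
Then $Y$ is a model of $P$ iff each $Y^i$ is a model of $P_i$, and
$U\in\Unf_P(Y)$ iff $U\subseteq Y$ and $\theta_i^{-1}(U)\in\Unf_{P_i}(Y^i)$ for
each $i$.
If $Y$ and $Z$ agree outside $V$, then $Y^i$ and $Z^i$ agree outside $V_i$.
Inverse images preserve inclusions and commute with $\cup$, $\cap$ and
$\setminus$.
So the premisses of a condition pass from $P$ to each $P_i$, and its conclusion
passes back.
\end{proof}

\subsection{An Abstract Characterisation of Languages that Admit Forgetting}

\begin{definition}
The classes $\cls1,\dots,\cls8$ consist of the marked programs that satisfy the
following conditions.
\begin{center}
\begin{tabular}{ll@{\qquad\qquad}ll}
$\cls1$: & \cd{Det}            & $\cls5$: & \cd{Ind}, \cd{Del} \\
$\cls2$: & \cd{Meet}, \cd{Up}  & $\cls6$: & \cd{Join}, \cdd{Res} \\
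$\cls3$: & \cd{Res}            & $\cls7$: & \cd{Join}, \cd{Down}, \cdd{Dif} \\
$\cls4$: & \cd{Ind}, \cd{Dif}  & $\cls8$: & \cd{Join}, \cd{Down}, \cd{Keep}, \cd{Pair}
\end{tabular}
\end{center}
\end{definition}

Our main result is the following.

\begin{theorem}
\label{thm:main}
For every language $\Gamma$, the following are equivalent.
\begin{enumerate}
\item $\Gamma$ admits forgetting.
\item $V$ can be forgotten in $P$ for every $\Gamma$-instance $(P,V)$ with
$|V|\le4$.
\item $\Gamma\subseteq\cls i$ for some $i\in\{1,\dots,8\}$.
\end{enumerate}
\end{theorem}

A program with no marked atoms lies in every class.
So the positive half of the theorem restricts only those rules that mention an
atom to be forgotten.
Part 1 trivially implies Part 2.
We prove the other two implications in turn.

\subsubsection*{The Eight Classes Suffice}

\noindent{\bf Proof that 3 implies 1:}
Let $(P,V)$ be a $\Gamma$-instance.
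By Lemma~\ref{lem:inherit} it lies in $\cls i$.
Fix a set $I$ with a founded completion; all completions below are completions
of $I$.
By Lemma~\ref{lem:omega} we need a founded completion whose trace is least.
It is enough to find a completion $Y$ with $\Unf(Y)\subseteq\Unf(Z)$ for all
completions $Z$, since such a $Y$ is then founded as well.

\smallskip\noindent{\em Class $\cls1$.}
If $Y$ and $Z$ are founded, then $Y\setminus Z\subseteq V$ is unfounded in $Y$,
so it is empty.
By symmetry there is just one founded completion.

\smallskip\noindent{\em Class $\cls2$.}
By \cd{Meet} the intersection $Y$ of all completions is a completion.
By \cd{Up}, $\Unf(Y)\subseteq\Unf(Z)$ for all completions $Z$.

\smallskip\noindent{\em Class $\cls3$.}
If $Y,Z$ are completions and $U\in\Unf(Y)$, then $U\cap Z\in\Unf(Z)$ has the
same visible part as $U$.
So all completions have the same trace.

\smallskip\noindent{\em Class $\cls4$.}
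Let $Y,Z$ be founded and $U\in\Unf(Y)$.
By \cd{Dif}, $U\setminus Z\subseteq V$ is unfounded in $Y$, so it is empty.
By \cd{Ind}, $U\in\Unf(Z)$.
So all founded completions have the same trace.

\smallskip\noindent{\em Class $\cls5$.}
Let $Y$ be a minimal completion, $Z$ any completion, and $U\in\Unf(Y)$.
By \cd{Del}, $Y\setminus(U\setminus Z)$ is a completion.
Minimality gives $U\subseteq Z$, and \cd{Ind} gives $U\in\Unf(Z)$.

\smallskip\noindent{\em Classes $\cls6$ and $\cls7$.}
Let $Y,Z$ be founded.
By \cd{Join}, $M=Y\cup Z$ is a completion.
We show that $M$ is founded and that $\tr(M)\subseteq\tr(Y)\cap\tr(Z)$.
The union of all founded completions is then as required.
Let $U\in\Unf(M)$.
In $\cls6$ we have $U\cap Y\in\Unf(Y)$ and $U\cap Z\in\Unf(Z)$.
Both sets have the same visible part as $U$.
If $U\subseteq V$ then both are empty, and so is $U$.
In $\cls7$ we have $U\setminus Y\in\Unf(M)$ by \cdd{Dif}.
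This set lies in $Z\cap V$, so by \cd{Down} it is unfounded in $Z$ and hence
empty.
Thus $U\subseteq Y$, and $U\in\Unf(Y)$ by \cd{Down}.
By symmetry $U\in\Unf(Z)$.

\smallskip\noindent{\em Class $\cls8$.}
By \cdd{Del} and \cd{Keep} we have the following.
\begin{equation}
\label{eq:shrink}
\parbox{0.85\textwidth}{If $L\subseteq M$ are completions and $S\in\Unf(M)$,
then $M\setminus(S\setminus L)$ is a completion whose unfounded sets are all
unfounded in $M$.}
\end{equation}
Choose a completion $Y$ for which $\Unf(Y)$ is minimal under inclusion.
Suppose that some $U\in\Unf(Y)$ is not unfounded in some completion $Z$.
For this $U$, choose such a $Z$ with $Z\setminus Y$ minimal, and let
$M=Y\cup Z$.
We construct a completion $M'$ with
$\Unf(M')\subseteq\Unf(Y)\setminus\{U\}$, contradicting the choice of $Y$.

Suppose first that $U\notin\Unf(M)$, and let $U'\in\Unf(M)$.
By (\ref{eq:shrink}), $M\setminus(U'\setminus Y)$ is a completion in which $U$
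is not unfounded.
Its part outside $Y$ is $(Z\setminus Y)\setminus U'$.
The choice of $Z$ therefore gives $U'\subseteq Y$, and $U'\in\Unf(Y)$ by
\cd{Down}.
So we can take $M'=M$.

Now suppose that $U\in\Unf(M)$.
Then $U\not\subseteq Z$ by \cd{Down}.
By (\ref{eq:shrink}), $M'=M\setminus(U\setminus Z)$ is a completion with
$\Unf(M')\subseteq\Unf(M)$.
Also $U\not\subseteq M'$ and $Y\cup M'=M$.
Let $U'\in\Unf(M')$.
Applying \cd{Pair} to $U\subseteq Y$ and $U'\subseteq M'$ shows that
\[
M\setminus((U\setminus M')\cup(U'\setminus Y))
\]
is a completion.
It does not include $U$, and its part outside $Y$ is
$(Z\setminus Y)\setminus U'$.
Again the choice of $Z$ gives $U'\subseteq Y$, and \cd{Down} gives
$U'\in\Unf(Y)$.
\hfill$\Box$

\subsubsection*{The Eight Classes Are Necessary}

The plan is to turn each failure of a condition into a small gadget, and to
combine such gadgets into a program in which forgetting is impossible.

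Suppose that a condition fails for a member of $\Gamma$, with witnesses $Y$,
$Z$ and $U$.
For \cd{Det}, \cd{Join} and \cd{Meet} take $U=\emptyset$.
Apply the substitution
\[
U\cap Z\mapsto u,\quad
U\setminus Z\mapsto s,\quad
Y\setminus(U\cup Z)\mapsto w,\quad
Z\setminus Y\mapsto z,\quad
(Y\cap Z)\setminus U\mapsto\top,
\]
and send all other atoms to $\bot$.
The atoms sent to $s$, $w$ or $z$ are atoms on which $Y$ and $Z$ differ, so
they are marked.
We thus obtain a gadget $T(u;s,w,z)$.
It contains $\s\s10$, which comes from $(Y\setminus U,Y)$, and $1001$, which
comes from $Z$.
It omits the string that corresponds to the conclusion of the condition.
Table~\ref{tab:gadgets} lists the outcomes, leaving out those atoms whose
preimage is necessarily empty.
Any other atom with an empty preimage is simply unconstrained.

\begin{table}[ht]
\centering
\begin{tabular}{llll}
\hline
Failing condition & Atoms & Contains & Omits \\
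\hline
\cd{Det}, \cd{Join}, \cd{Meet} & $(w,z)$ & $10$, $01$ & $\s0$, $11$, $00$ respectively \\
\cd{Up}   & $(u;z)$   & $\s0$, $11$ & $\s1$ \\
\cd{Down} & $(u;w)$   & $\s1$, $10$ & $\s0$ \\
\cd{Ind}  & $(u;w,z)$ & $\s10$, $101$ & $\s01$ \\
\cd{Res}, \cd{Dif}, \cd{Del} & $(u;s,w,z)$ & $\s\s10$, $1001$ &
  $\s001$, $1\s10$, $1010$ respectively \\
\cdd{Res}, \cdd{Dif}, \cdd{Del} & $(u;s,w)$ & $\s\s1$, $100$ &
  $\s00$, $1\s1$, $101$ respectively \\
\hline
\end{tabular}
\caption{The gadget obtained from the failure of a condition.}
\label{tab:gadgets}
\end{table}

Three sets of strings over two atoms have a special role:
\[
F^+=\{10,\,11,\,\s0\},\qquad
F^-=\{10,\,11,\,\s1\},\qquad
N_0=\{10,\,11,\,\s\s\}.
\]
Such a set is \emph{available} if some gadget on $(u;x)$ has exactly these
strings among those with $u\ne0$.
We then use the same name for the gadget.
In $F^+$ the truth of $x$ supports $u$, and in $F^-$ its falsity does.
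In $N_0$ the falsity of $x$ supports $u$, while if $x$ is true then $u$ and $x$
support only each other.

\medskip\noindent{\bf Proof that 2 implies 3:}
Assume Part 2, and suppose that $\Gamma$ is contained in none of the classes.
A completion of a gadget will mean a completion of the set of all its visible
atoms, and it is written as a string over the marked atoms.
Every gadget with at most four marked atoms has the following property.
\begin{equation}
\label{eq:star}
\parbox{0.85\textwidth}{For any two founded completions there is a founded
completion whose trace is contained in both of their traces.}
\end{equation}
To see this, replace $\top$ and $\bot$ by new visible atoms $t$ and $f$.
This gives a $\Gamma$-instance.
Apply Lemma~\ref{lem:omega} to the set of all its visible atoms other than $f$.
The founded completions are those of the gadget with $t$ added, and a trace in
the gadget is obtained from the corresponding trace by discarding the sets that
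contain $t$.
So a least trace remains least.

\medskip\noindent{\em Step 1: There is a gadget $\Ch(x)=\{0,1\}$ or a gadget
$\Xor(w,z)=\{10,01\}$.}

Since $\Gamma\not\subseteq\cls1$, there is a gadget $T$ for the failure of
\cd{Det}.
The gadget $G_0(w,z)=T(w,z)\cup T(z,w)$ is symmetric, contains $10$ and $01$,
and omits $\s0$ and $0\s$.
If $00\in G_0$, then $G_0(x,\bot)$ is $\Ch$.
If $11\in G_0$ and $\s1\notin G_0$, then $G_0(x,\top)$ is $\Ch$.
If $G_0$ contains neither $00$ nor $11$, then it is $\Xor$.

In the remaining case $00\notin G_0$ and $\s1,1\s\in G_0$.
Consider $G_0(w,z)\cup G_0(w,p)\cup G_0(z,q)$ with $p$ and $q$ visible.
The completion $11$ is not founded, since $\{w\}$ is unfounded in it.
So the founded completions are $10$ and $01$, and their traces are
$\{\emptyset,\{p\}\}$ and $\{\emptyset,\{q\}\}$.
This contradicts (\ref{eq:star}).

From now on, $G(w,z)$ is $\Ch(w)\cup\Ch(z)$ if $\Ch$ exists, and $\Xor(w,z)$
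otherwise.
In both cases $G$ contains $10$ and $01$, and none of its strings contains $\s$.

\medskip\noindent{\em Step 2: If \cd{Ind} fails, then $\Ch$ exists, $F^+$ is
available, and $\Gamma$ satisfies \cd{Join} and \cd{Down}.}

Let $T$ be the gadget for the failure of \cd{Ind}, and consider
\[
T(u;w,z)\cup T(u';z,w)\cup G(w,z).
\]
The completions $10$ and $01$ are founded, with traces $\{\emptyset,\{u\}\}$
and $\{\emptyset,\{u'\}\}$.
By (\ref{eq:star}), one of $00$ and $11$ is a completion with trace
$\{\emptyset\}$.
In particular $G$ is not $\Xor$, so $\Ch$ exists.
If this completion is $00$, then $100\in T$ and $\s00\notin T$, so
$T(u;x,\bot)\cup\Ch(x)$ gives $F^-$.
If it is $11$, then $111\in T$ and $\s11\notin T$, so $T(u;\top,x)\cup\Ch(x)$
gives $F^+$.
We make three observations.
\begin{enumerate}
\item[(a)]
$F^+$ and $F^-$ are not both available.
Otherwise $F^+(u;x)\cup F^-(u';x)$ would have exactly two completions, both
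founded, with incomparable traces.
\item[(b)]
If \cd{Up} fails then $F^+$ is available, and if \cd{Down} fails then $F^-$ is.
For this, add $\Ch$ to the gadget in Table~\ref{tab:gadgets}.
\item[(c)]
If $F^+$ is available then \cd{Join} holds.
Otherwise add $F^+(u;w)\cup F^+(u';z)$ to the gadget for the failure of
\cd{Join}.
The completions $10$ and $01$ are founded and their traces meet in
$\{\emptyset\}$.
But a completion with trace $\{\emptyset\}$ would have to be $11$, which is
omitted.
In the same way, if $F^-$ is available then \cd{Meet} holds.
\end{enumerate}
If $F^-$ were available, (a)--(c) would give \cd{Up} and \cd{Meet}, so that
$\Gamma\subseteq\cls2$.
Hence $F^+$ is available, and (a)--(c) give \cd{Down} and \cd{Join}.

\medskip\noindent{\em Step 3: \cd{Ind} cannot hold.}

Suppose that it does.
Since $\Gamma$ is in none of $\cls2,\dots,\cls5$, the conditions \cd{Meet},
\cd{Res}, \cd{Dif} and \cd{Del} all fail.
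Since $\Gamma\not\subseteq\cls8$, by (\ref{eq:imp}) one of \cd{Join} and
\cd{Pair} fails.

Let $N(u;s,w,z)$ be the union of $G(w,z)$ and the gadgets for the failures of
\cd{Res}, \cd{Dif} and \cd{Del}.
It contains $\s\s10$ and $1001$, and omits $\s001$, $1\s10$ and $1010$.
By Lemma~\ref{lem:inherit} it satisfies \cd{Ind}.
So in every completion of $N$, neither $\{u\}$ nor $\{s\}$ is unfounded, and
$\{u,s\}$ is unfounded whenever $s$ is true.
Because of $G$, no unfounded set contains $w$ or $z$.

Next we define a gadget $E$ with marked atoms $(s,s',w,z)$ such that
\begin{itemize}
\item $1010$ and $0101$ are completions and $0011$ is not;
\item every completion in which $s$ is true has an unfounded set whose only
marked atom is $s$, and likewise for $s'$.
\end{itemize}
If \cd{Join} fails, use its gadget on $(w,z)$ and leave $s,s'$ unconstrained.
Otherwise take witnesses $Y,Z,U_1,U_2$ for the failure of \cd{Pair}, and
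substitute
\[
U_1\setminus Z\mapsto s,\quad
U_2\setminus Y\mapsto s',\quad
Y\setminus(U_1\cup Z)\mapsto w,\quad
Z\setminus(U_2\cup Y)\mapsto z.
\]
Keep the atoms of $Y\cap Z$ as visible atoms, distinct from $u$ and $u'$, and
send the rest to $\bot$.
The first property is then immediate.
The sets $(U_1\cap Z)\cup\{s\}$ and $(U_2\cap Y)\cup\{s'\}$ are unfounded in
$1111$, so the second property follows by \cd{Ind}.

With $T$ the gadget for the failure of \cd{Meet}, consider
\[
N(u;s,w,z)\;\cup\;N(u';s',z,w)\;\cup\;T(w,z)\;\cup\;E.
\]
Every completion is founded.
Its trace has a member containing $u$ iff $s$ is true, and a member containing
$u'$ iff $s'$ is true.
Both $1010$ and $0101$ are completions, so by (\ref{eq:star}) there is a
completion with $s$ and $s'$ false.
But then the first copy of $N$ excludes $wz=10$, the second excludes $01$, $T$
excludes $00$, and $E$ excludes $11$.
This is a contradiction.

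\medskip\noindent{\em Step 4: \cd{Ind} cannot fail.}

Suppose that it fails.
By Step 2 we have $\Ch$ and $F^+$, and $\Gamma$ satisfies \cd{Join} and
\cd{Down}.
Since $\Gamma$ is in neither $\cls6$ nor $\cls7$, both \cdd{Res} and \cdd{Dif}
fail.
Let $N(u;s,w)$ be the union of their gadgets and $\Ch(w)$.
It contains $\s\s1$ and $100$, and omits $\s00$ and $1\s1$.
By Lemma~\ref{lem:inherit} it satisfies \cd{Down}, so $\{u\}$ is unfounded in
none of its completions.
We show that $\Gamma$ satisfies \cdd{Del}, \cd{Keep} and \cd{Pair}.
This gives $\Gamma\subseteq\cls8$, the final contradiction.

If \cdd{Del} fails, with gadget $T$, consider
$N(u;s,w)\cup T(u;s,w)\cup F^+(u';w)$.
The completions $11$ and $00$ are founded, with traces $\{\emptyset,\{u\}\}$
and $\{\emptyset,\{u'\}\}$.
A completion with trace $\{\emptyset\}$ must make $w$ true, because of $F^+$,
and so it must be $sw=01$.
But $T$ omits $101$, contradicting (\ref{eq:star}).
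So \cdd{Del} holds.

By Lemma~\ref{lem:inherit}, $N$ itself satisfies \cdd{Del}, and therefore
$101\in N$.
Hence $N(u;s,\top)$ shows that $N_0$ is available.

Suppose that \cd{Keep} fails, so that $Z\subseteq Y$,
$Y\setminus Z\subseteq U\in\Unf(Y)$, and $U'\in\Unf(Z)\setminus\Unf(Y)$.
Send $Y\setminus Z$ to $s$, keep the atoms of $Z$ as visible atoms, and send
the rest to $\bot$.
Add $N_0(u;s)$ with $u$ new.
There are two completions, both founded.
The trace of $s=0$ contains $U'$ and has no member containing $u$.
The trace of $s=1$ contains $(U\cap Z)\cup\{u\}$.
It does not contain $U'$, since an unfounded set without $u$ is also without
$s$, and $U'\notin\Unf(Y)$.
The two traces are incomparable, contradicting (\ref{eq:star}).

Finally, suppose that \cd{Pair} fails, with witnesses $Y,Z,U_1,U_2$.
Let $M=Y\cup Z$, $S_1=U_1\setminus Z$ and $S_2=U_2\setminus Y$.
Then $U_1\cap S_2=U_2\cap S_1=\emptyset$.
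By \cdd{Del}, $M\setminus S_1$ and $M\setminus S_2$ are models, whereas
$M\setminus(S_1\cup S_2)$ is not.
Send $S_1$ to $s$ and $S_2$ to $s'$, keep the other atoms of $M$ as visible
atoms, and send the rest to $\bot$.
Add $N_0(u;s)\cup N_0(u';s')$ with $u,u'$ new.
The completions are $11$, $10$ and $01$, and all are founded.
If $s$ is false, no unfounded set contains $u$.
If $s$ is true, then $(U_1\cap Z)\cup\{s,u\}$ is unfounded by \cd{Down}.
The corresponding statements hold for $s'$ and $u'$.
So (\ref{eq:star}), applied to $10$ and $01$, requires the completion $00$,
which does not exist.
\hfill$\Box$

\subsubsection*{Optimality}

Neither the list of classes nor the number four can be reduced.

\begin{theorem}
\label{thm:maximal}
\
\begin{enumerate}
\item
The classes $\cls1,\dots,\cls8$ are pairwise incomparable, and they are exactly
the maximal languages that admit forgetting.
\item
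If $(P,V)\in\cls i$, $V_0\subseteq V$, and $Q$ is a result of forgetting $V_0$
in $P$, then $(Q,V\setminus V_0)\in\cls i$.
\item
There is a fully marked language that does not admit forgetting, although $V$
can be forgotten in $P$ for each of its instances $(P,V)$ with $|V|\le3$.
\end{enumerate}
\end{theorem}

Part 2 means that forgetting never leaves the class, so that it can be
iterated.

\medskip
\begin{proof}
1.
Use (F2) to regard sets of strings as fully marked programs.
Let $N_1=N_0\cup\{\s0,\s1\}$ and $N_2=N_0\cup\{1\s\}$, and let $\Or$ be the
constraint $\la\naf a,\naf b$.
The table shows all classes to which each program belongs.
\begin{center}
\begin{tabular}{ll@{\qquad\qquad}ll}
\hline
Program & Classes & Program & Classes\\
\hline
$a\la b,c$ & 1       & $N_0$ & 2, 5, 8 \\
$F^-$      & 2       & $N_1$ & 2, 3, 5, 6, 8 \\
$F^+$      & 6, 7, 8 & $N_2$ & 1, 2, 4, 5, 7, 8 \\
$\Xor$     & 3, 4, 5 & $\Or$ & 1, 3, 4, 6, 7 \\
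\hline
\end{tabular}
\end{center}
The rule $a\la b,c$ satisfies \cd{Det} and violates \cd{Up} and \cd{Join}.
The programs $F^\pm$ and $N_j$ have the models $10$ and $11$, so they satisfy
\cd{Join}, \cd{Meet}, \cd{Del} and \cd{Pair}, and they satisfy \cd{Det} iff
they contain $1\s$.
The program $F^-$ satisfies \cd{Up} and violates \cd{Down}.
The program $F^+$ violates \cd{Up}, and it satisfies \cdd{Res}, \cdd{Dif} and
\cd{Keep} because only $\emptyset$ is unfounded in $11$.
All $N_j$ satisfy \cd{Ind}.
Among them only $N_1$ satisfies \cd{Res} or \cdd{Res}, and only $N_2$ satisfies
\cd{Dif} or \cdd{Dif}.
In $\Xor$ only $\emptyset$ is unfounded, and \cd{Det}, \cd{Join} and \cd{Meet}
fail.
In $\Or$ every subset of a model is unfounded, \cd{Join} holds, and \cd{Meet},
\cd{Del} and \cd{Pair} fail at the models $10$ and $01$.

It follows that the $i$-th of the languages
\begin{gather*}
\{a\la b,c\},\quad \{F^-\},\quad \{N_1,\Xor,\Or\},\quad \{N_2,\Xor,\Or\},\\
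\{N_0,\Xor\},\quad \{N_1,F^+,\Or\},\quad \{N_2,F^+,\Or\},\quad \{N_0,F^+\}
\end{gather*}
is contained in $\cls i$ and in no other class.
The claim now follows from Theorem~\ref{thm:main}.

\smallskip
2.
By maximality it suffices to show that $\cls i\cup\{(Q,V\setminus V_0)\}$
admits forgetting.
An instance has the form $(P',V')$ with
$P'=P_0\cup Q\theta_1\cup\dots\cup Q\theta_k$, where $(P_0,V')$ is a
$\cls i$-instance.
Extend each $\theta_j$ to the atoms of $P$ and $V_0$, using distinct new atoms,
and let $V_j=\theta_j(V_0)$.
Founded completions for $(P\theta_j,V_j)$ correspond, by inverse image, to
founded completions for $(P,V_0)$.
A set is in the trace of the former iff its inverse image is in the trace of
the latter.
So by Lemma~\ref{lem:omega}, $Q\theta_j$ is a result of forgetting $V_j$ in
$P\theta_j$.

Let $P''=P_0\cup P\theta_1\cup\dots\cup P\theta_k$ and
$V''=V'\cup V_1\cup\dots\cup V_k$.
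This is a $\cls i$-instance, so there is a result $Q''$ of forgetting $V''$ in
$P''$.
Replace the $P\theta_j$ by the $Q\theta_j$ one at a time.
For every $R$ that does not mention $V''$, this gives
\[
\AS(Q''\cup R)=\{Y\setminus V''\mid Y\in\AS(P''\cup R)\}
=\{Y\setminus V'\mid Y\in\AS(P'\cup R)\}.
\]
Neither $Q''$ nor $P'$ mentions any $V_j$, so by renaming the outer equality
extends to every $R$ that does not mention $V'$.
Thus $Q''$ is a result of forgetting $V'$ in $P'$.

\smallskip
3.
Take the single fully marked template on $(u,s,w,z)$ with strings
\[
1110,\quad 1101,\quad 1001,\quad \s\s10,\quad \s\s01.
\]
It satisfies \cd{Ind}.
At $Y=\{u,s,w\}$, $Z=\{u,z\}$ and $U=\{u,s\}$ it violates \cd{Det}, \cd{Join},
\cd{Meet}, \cd{Res}, \cd{Dif} and \cd{Del}.
So it lies in none of the classes.

Let $(P,V)$ be an instance, and let $I$ be a set whose founded completions
exist but have no least trace.
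We show that $|V|\ge4$.
By \cd{Ind}, if $Y'\subseteq Y$ are completions then
$\Unf(Y')\subseteq\Unf(Y)$.
So there are two minimal completions $Y$ and $Z$, both founded, with
incomparable traces.
Some $U\in\Unf(Y)$ is not in $\Unf(Z)$, and by \cd{Ind} there is
$x\in U\setminus Z$.
The atom $x$ takes the value $\s$, so it fills no position $w$ or $z$.
It is false in $Z$, so it fills no position $u$.
Since $Y\setminus\{x\}$ is not a model, some copy of the template has $x$ in
position $s$ and has its $w$-atom true in $Y$.
As $x\notin Z$, this $w$-atom lies in $Y\setminus Z$, and the $z$-atom of the
same copy lies in $Z\setminus Y$.
By symmetry there is $x'\in Z\setminus Y$ that fills no position $w$ or $z$.
These are four distinct atoms on which $Y$ and $Z$ differ, so all are in $V$.
\end{proof}

\subsection{A Syntactic Characterisation for Languages of Rules}

Classes of programs are usually specified by the form of their rules.
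In that case the conditions can be read off the syntax, and four of the eight
classes are enough.

A rule is \emph{reduced} if it has the form
\[
H;K\la B,\naf C,\naf\naf D,\naf\naf K
\]
with $H,K,B,C,D$ pairwise disjoint.
Thus $K$ consists of the head atoms that are chosen, as in a choice rule.
Every rule that is not a tautology is strongly equivalent to a reduced one:
delete $\naf\naf a$ if $a$ is in the positive body, and delete $a$ from the
head if $\naf a$ is in the body.
For a marked rule $(r,V)$ we write $H_V$ for $H\cap V$, and similarly for the
other parts.

\begin{lemma}
\label{lem:rule}
A marked reduced rule satisfies
\begin{enumerate}
\item \cd{Join} iff $K\ne\emptyset$ or $|B_V\cup D_V|\le1$;
\item \cd{Meet} iff $K\ne\emptyset$ or $|H_V\cup C_V|\le1$;
\item \cd{Up} iff $H\cup K=\emptyset$ or $B_V\cup D_V=\emptyset$;
\item \cd{Down} iff $H\cup K\subseteq\{x\}$ for every $x\in H_V\cup C_V$;
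\item \cd{Det} iff $K\not\subseteq V$, or $K=H_V=\emptyset$, or
$|H_V|=1$ and $K=C_V=D_V=\emptyset$.
\end{enumerate}
Moreover, for such a rule \cd{Down} implies \cdd{Res}, and \cd{Up} and
\cd{Down} together imply \cd{Res}.
\end{lemma}

\begin{proof}
If $K\ne\emptyset$, every set is a model.
Otherwise the models are those of the clause with positive literals $H\cup C$
and negative literals $B\cup D$.
The models of a clause are closed under union iff it has at most one negative
literal, and under intersection iff it has at most one positive literal.
Fixing the visible atoms gives Parts 1 and 2.

For a model $Y$ and $U\subseteq Y$, we have $U\notin\Unf(Y)$ iff
\begin{equation}
\label{eq:block}
K\subseteq U,\quad H\cap Y\subseteq U,\quad B\subseteq Y\setminus U,\quad
D\subseteq Y,\quad C\cap Y=\emptyset.
\end{equation}
In that case $U$ contains a head atom.
If the head is nonempty, let $U_0=K$ when $K\ne\emptyset$, and otherwise let
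$U_0=\{h\}$ for some $h\in H$.
Then $Y_0=U_0\cup B\cup D$ is a model and $U_0\notin\Unf(Y_0)$.

For Part 3, an empty head makes (\ref{eq:block}) impossible.
If $B_V\cup D_V=\emptyset$ and $U\subseteq Y\subseteq Z$, then (\ref{eq:block})
at $Z$ implies (\ref{eq:block}) at $Y$.
So the stated test gives \cd{Up}.
If the test fails, take $b\in B_V\cup D_V$.
Then $U_0$ is unfounded in $Y_0\setminus\{b\}$, and \cd{Up} fails.

For Part 4, suppose that the test fails at $x$.
Then $U_0$ can be chosen with $x\notin U_0$.
It is unfounded in $Y_0\cup\{x\}$, and \cd{Down} fails.
If the test holds, then the head is empty, or $H_V=C_V=\emptyset$, or $H$ is a
singleton and $K=C_V=\emptyset$.
Let $Y,Z$ be models that agree outside $V$, let $U\subseteq Y$, and suppose
that $U\cap Z$ satisfies (\ref{eq:block}) at $Z$.
Then the head is not empty.
In both remaining cases $K\subseteq U$, $H\cap Y\subseteq U$,
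$B\cap U=\emptyset$ and $C\cap Y=\emptyset$.
If moreover $Z\subseteq Y$ or $B_V\cup D_V=\emptyset$, then
$B\cup D\subseteq Y$, so $U$ satisfies (\ref{eq:block}) at $Y$.
This proves \cdd{Res}, and hence \cd{Down}.
Together with Part 3 it also proves the claim about \cd{Res}.

For Part 5, put $U=Y\setminus Z\subseteq V$.
If $K\not\subseteq V$ or $K=H_V=\emptyset$, then (\ref{eq:block}) is impossible.
Suppose that $H_V=\{h\}$, that $K=C_V=D_V=\emptyset$, and that (\ref{eq:block})
holds.
Then $H\cap Y=\{h\}\subseteq U$, so $Z$ satisfies the body and contains no head
atom.
This is impossible, since $Z$ is a model.
Conversely, if $\emptyset\ne K\subseteq V$, then \cd{Det} fails for $Y_0$ and
$Y_0\setminus K$.
Otherwise a failure of the test means that $K=\emptyset$ and that there are
$h\in H_V$ and $x\in(H_V\setminus\{h\})\cup C_V\cup D_V$.
Take $U_0=\{h\}$.
Then \cd{Det} fails for $Y_0$ and the model obtained from
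$Y_0\setminus\{h\}$ by changing the truth value of $x$.
\end{proof}

\begin{theorem}
\label{thm:rules}
A language whose templates are single marked reduced rules admits forgetting
iff, according to the tests of Lemma~\ref{lem:rule}, one of the following
holds:
\begin{enumerate}
\item all its rules satisfy \cd{Det};
\item all its rules satisfy \cd{Meet} and \cd{Up};
\item all its rules satisfy \cd{Up} and \cd{Down};
\item all its rules satisfy \cd{Join} and \cd{Down}.
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:rule}, the four cases give containment in $\cls1$, $\cls2$,
$\cls3$ and $\cls6$ respectively.
Conversely, $\cls1$ and $\cls2$ give Cases 1 and 2.
By (\ref{eq:imp}), each of $\cls3,\cls4,\cls5$ gives Case 3, and each of
$\cls6,\cls7,\cls8$ gives Case 4.
Now apply Theorem~\ref{thm:main}.
\end{proof}

For fully marked disjunctive rules, and choice rules whose bodies have no
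double negation, the four cases are as follows.
\begin{enumerate}
\item Horn rules and arbitrary constraints.
\item Facts, choice rules with purely negative bodies, and constraints with at
most one negated atom.
\item Facts, choice rules with empty bodies, and arbitrary constraints.
\item Facts, rules $a\la b$, choice rules with purely positive bodies, and
constraints with at most one positive atom.
\end{enumerate}

\begin{example}
The program $\{\,\{a\}\la.\;\; p\la a.\;\; q\la a\,\}$ falls under Case 4.
Forgetting $a$ gives
$\{\,p\la\naf\naf p,\naf\naf q.\;\; q\la\naf\naf p,\naf\naf q\,\}$.
If rules with two positive body atoms are allowed as well, none of the four
cases applies.
Indeed, $\{a,b\}$ cannot be forgotten in
\[
\{\,\{a\}\la.\;\; \{b\}\la.\;\; p\la a.\;\; q\la b.\;\; r\la a,b\,\}.
\]
For $I=\{p,q\}$, one completion supports $p$ and another supports $q$, but none
supports both.
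\end{example}

\subsection{Recognition of Languages that Admit Forgetting}

The definition of admitting forgetting quantifies over infinitely many programs
and contexts.
Theorem~\ref{thm:main} replaces it by a test on the templates alone.
For a language of reduced rules, Theorem~\ref{thm:rules} needs only one pass
over the rules.
In general we have the following.

\begin{proposition}
Deciding whether a finite language admits forgetting is coNP-complete.
\end{proposition}

\begin{proof}
A failure of a condition is witnessed by a template and at most four sets of
atoms, and can be verified in polynomial time.
One such witness for each of the eight classes certifies that the language does
not admit forgetting.

For hardness, write a set of clauses $\phi$ as constraints, add the rule
$a;b\la$ on new atoms, and mark all atoms.
If $\phi$ is unsatisfiable, all conditions hold vacuously.
Otherwise, substituting a satisfying assignment gives the gadget $a;b\la$,
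which violates \cd{Det}, \cd{Meet} and \cd{Down} by Lemma~\ref{lem:rule}.
By Lemma~\ref{lem:inherit} and (\ref{eq:imp}), the template is then in none of
the classes.
\end{proof}

\subsection{SE Forgetting: Revisited}

For a disjunctive program $P$, \citet{DelgrandeWang14} define $\Forget(P,V)$ to
be the set of disjunctive rules over $\alphabet\setminus V$ that hold in every
SE model of $P$.
We can now say when forgetting can stay within disjunctive programs, and when
this particular operator yields a program that may replace $P$.

We use the following fact \citep{EiterEtAl05}.
A program is strongly equivalent to a disjunctive program iff it is
\emph{complete}: whenever $(X,Y)$ is an SE model and $Z\supseteq Y$ is a model,
$(X,Z)$ is an SE model.

\begin{theorem}
\label{thm:se}
Let $\Gamma$ be a fully marked language of disjunctive programs.
\begin{enumerate}
\item
Every $\Gamma$-instance has a disjunctive result of forgetting iff
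$\Gamma\subseteq\cls1$.
\item
$\Forget(P,V)$ is a result of forgetting $V$ in $P$ for every $\Gamma$-instance
$(P,V)$ iff every template is strongly equivalent to a Horn program.
\end{enumerate}
\end{theorem}

The ``if'' direction of Part 2 is known \citep{WangZZZ14,GKL16a}; its short
proof is included for completeness.

\medskip
\begin{proof}
1.
Suppose that disjunctive results always exist and that \cd{Det} fails.
Step 1 in the proof of Theorem~\ref{thm:main}, which uses only
(\ref{eq:star}) and the failure of \cd{Det}, yields $\Ch$ or $\Xor$.
Gadgets over $\Gamma$ are complete and $\Ch$ is not, so we have $\Xor(w,z)$.
Replace $\top,\bot$ by atoms $t,f$, and let $Q$ be a result of forgetting $z$.
By Lemma~\ref{lem:omega}, $\{t\}$ and $\{t,w\}$ are models of $Q$, and
$\{w\}\notin\Unf_Q(\{t,w\})$.
So $Q$ is not complete, a contradiction.

Conversely, let $\Gamma\subseteq\cls1$, let $(P,V)$ be an instance, and let $Q$
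be a result.
Since $\Gamma$ is fully marked, \cd{Det} holds for all pairs of models of $P$.
Let $I\subseteq J$ be models of $Q$, with unique founded completions $Y$ and
$Z$.
The set $Y\setminus Z\subseteq V$ is unfounded in $Y$, so $Y\subseteq Z$.
An SE model $(X_0,I)$ of $Q$ comes from some $(X,Y)\in\SE(P)$ with
$X\setminus V=X_0$.
As $P$ is complete, $(X,Z)\in\SE(P)$, and so $(X_0,J)\in\SE(Q)$.
Thus $Q$ is complete.

\smallskip
2.
Suppose that $\Forget$ always gives a result.
By Part 1, \cd{Det} holds.
Let $P$ be a template and $(X,Y)\in\SE(P)$.
Let $\theta$ send $X$ to $t$, $Y\setminus X$ to $a$, and all other atoms to $f$.
Since $\{t,a\}$ is a model of $P\theta$, the set $\{t\}$ is a model of
$\Forget(P\theta,\{a\})$, and so it has a founded completion.
The completion $\{t,a\}$ is not founded.
Hence $\{t\}$ is a model of $P\theta$, that is, $X$ is a model of $P$.
By \cd{Det}, $(Y\cap Z,Y)\in\SE(P)$ for all models $Y$ and $Z$.
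So the models of $P$ are closed under intersection, and $\SE(P)$ consists of
all pairs $X\subseteq Y$ of models.
There is a Horn program with the same models, and it has the same SE models.

Conversely, we may assume that the instance $P$ is Horn.
The sets $Y\setminus V$, for $Y$ a model, are closed under intersection, so
they are the models of a Horn program $Q$.
Each model $I$ of $Q$ has a least completion $Y_I$, and $I\subseteq J$ implies
$Y_I\subseteq Y_J$.
Hence $\SE(Q)$ is obtained from $\SE(P)$ by dropping $V$, and so $Q$ is
strongly equivalent to $\Forget(P,V)$.
Also $Y_J$ is the only founded completion of $J$, and its trace is
$\Unf_Q(J)$.
By Lemma~\ref{lem:omega}, $Q$ is a result.
\end{proof}

\section{Conclusion}

We have classified the propositional languages of logic programs, generated
from marked templates by union and substitution, in which strongly persistent
forgetting is always possible.
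There are exactly eight maximal ones, each closed under forgetting, and any
failure already shows itself on four atoms.
For languages of rules the answer consists of four syntactic tests.
Among fully marked disjunctive languages, disjunctive results always exist
exactly within $\cls1$, and SE forgetting always computes them exactly in the
Horn case.

The classification does not cover restrictions that are destroyed by union or
by identifying atoms, such as stratification, and it says nothing about the
size of a result.
It would be useful to have operators, tailored to each of the four kinds of
rule language, that work directly on the rules.
It also remains to carry out the classification when contexts are themselves
restricted to the language.

\begin{thebibliography}{99}

\bibitem[Aguado et~al.(2019)]{AguadoEtAl19}
Aguado, F.; Cabalar, P.; Fandinno, J.; Pearce, D.; P\'erez, G.; and Vidal, C.
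2019. Forgetting auxiliary atoms in forks.
\emph{Artificial Intelligence} 275:575--601.

\bibitem[Berthold et~al.(2019)]{BertholdEtAl19}
Berthold, M.; Gon\c{c}alves, R.; Knorr, M.; and Leite, J. 2019.
A syntactic operator for forgetting that satisfies strong persistence.
\emph{Theory and Practice of Logic Programming} 19(5--6). arXiv:1907.12501.

\bibitem[Boole(1854)]{Boole1854}
Boole, G. 1854. \emph{An Investigation of the Laws of Thought}.
Walton and Maberly.

\bibitem[Cabalar and Ferraris(2007)]{CabalarFerraris07}
Cabalar, P., and Ferraris, P. 2007.
Propositional theories are strongly equivalent to logic programs.
\emph{Theory and Practice of Logic Programming} 7(6):745--759.

\bibitem[Delgrande and Wang(2014)]{DelgrandeWang14}
Delgrande, J.~P., and Wang, K. 2014.
An approach to forgetting in disjunctive logic programs that preserves strong
equivalence. arXiv:1404.7541.

\bibitem[Delgrande and Wang(2015)]{DelgrandeWang15}
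Delgrande, J.~P., and Wang, K. 2015.
A syntax-independent approach to forgetting in disjunctive logic programs.
In \emph{Proc.\ AAAI}.

\bibitem[Eiter et~al.(2005)]{EiterEtAl05}
Eiter, T.; Tompits, H.; and Woltran, S. 2005.
On solution correspondences in answer-set programming. In \emph{Proc.\ IJCAI}.

\bibitem[Eiter and Wang(2008)]{EiterWang08}
Eiter, T., and Wang, K. 2008.
Semantic forgetting in answer set programming.
\emph{Artificial Intelligence} 172(14):1644--1672.

\bibitem[Gebser et~al.(2008)]{GebserEtAl08}
Gebser, M.; Schaub, T.; Tompits, H.; and Woltran, S. 2008.
Alternative characterizations for program equivalence under answer-set
semantics based on unfounded sets. In \emph{Proc.\ FoIKS}.

\bibitem[Gon\c{c}alves et~al.(2016a)]{GKL16a}
Gon\c{c}alves, R.; Knorr, M.; and Leite, J. 2016a.
The ultimate guide to forgetting in answer set programming.
In \emph{Proc.\ KR}.

\bibitem[Gon\c{c}alves et~al.(2016b)]{GKL16b}
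Gon\c{c}alves, R.; Knorr, M.; and Leite, J. 2016b.
You can't always forget what you want: On the limits of forgetting in answer
set programming. In \emph{Proc.\ ECAI}, 957--965.

\bibitem[Gon\c{c}alves et~al.(2017)]{GKLW17}
Gon\c{c}alves, R.; Knorr, M.; Leite, J.; and Woltran, S. 2017.
When you must forget: Beyond strong persistence when forgetting in answer set
programming. \emph{Theory and Practice of Logic Programming} 17(5--6):837--854.

\bibitem[Jeavons et~al.(1997)]{JeavonsEtAl97}
Jeavons, P.; Cohen, D.; and Gyssens, M. 1997.
Closure properties of constraints. \emph{Journal of the ACM} 44(4):527--548.

\bibitem[Knorr and Alferes(2014)]{KnorrAlferes14}
Knorr, M., and Alferes, J.~J. 2014.
Preserving strong equivalence while forgetting. In \emph{Proc.\ JELIA}.

\bibitem[Leone et~al.(1997)]{LeoneEtAl97}
Leone, N.; Rullo, P.; and Scarcello, F. 1997.
Disjunctive stable models: Unfounded sets, fixpoint semantics, and computation.
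\emph{Information and Computation} 135(2):69--112.

\bibitem[Lifschitz et~al.(2001)]{LPV01}
Lifschitz, V.; Pearce, D.; and Valverde, A. 2001.
Strongly equivalent logic programs.
\emph{ACM Transactions on Computational Logic} 2(4):526--541.

\bibitem[Lin and Reiter(1994)]{LinReiter94}
Lin, F., and Reiter, R. 1994. Forget it!
In \emph{AAAI Fall Symposium on Relevance}.

\bibitem[Schaefer(1978)]{Schaefer78}
Schaefer, T.~J. 1978. The complexity of satisfiability problems.
In \emph{Proc.\ STOC}, 216--226.

\bibitem[Truszczy\'nski(2011)]{Truszczynski11}
Truszczy\'nski, M. 2011.
Trichotomy and dichotomy results on the complexity of reasoning with
disjunctive logic programs.
\emph{Theory and Practice of Logic Programming} 11(6):881--904.

\bibitem[Turner(2003)]{Turner03}
Turner, H. 2003.
Strong equivalence made easy: Nested expressions and weight constraints.
\emph{Theory and Practice of Logic Programming} 3(4--5):609--622.

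\bibitem[Wang et~al.(2014)]{WangZZZ14}
Wang, Y.; Zhang, Y.; Zhou, Y.; and Zhang, M. 2014.
Knowledge forgetting in answer set programming.
\emph{Journal of Artificial Intelligence Research} 50:31--70.

\end{thebibliography}

\end{document}
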